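# FedScout: Any Local Interval, Non-convex Clients, and Near-Optimal Communication Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of FedSpeed (Sun et al., 2023) gives an $O(1/T)$ rate for smooth non-convex federated learning when the local interval $K$ grows in proportion to the number of rounds $T$. We determine the best possible rate for every $K$, up to logarithmic factors. The rate is expressed through the negative curvature $\mu\le L$ of the *global* objective, while each client may be as non-convex as $L$-smoothness allows. With heterogeneity $\sigma_g$, initial gap $\Delta$ and a long local interval, the optimal squared gradient norm is of order
$$\min\{\sigma_g^2,\ \sigma_g\sqrt{\mu\Delta/T},\ \sqrt{L\mu}\,\Delta/T\}.$$
The middle term is free of $L$. It improves by a factor of up to $(L/\mu)^{1/4}$ on the better of accelerated mini-batch training and training on one client. The full result also covers gradient noise and Hessian similarity. A new method, FedScout, attains the upper bound, and the lower bound holds for all randomized first-order methods.

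## 1 Introduction

In federated learning, $m$ clients each compute $K$ stochastic gradients between consecutive communications. Sun et al. (2023) analyze FedSpeed, which adds a prox-term, a prox-correction term and a gradient perturbation to local SGD. They assume $L$-smoothness, gradient variance $\sigma_l^2$ and heterogeneity $\sigma_g^2$. Under full participation they obtain the rate $O(1/T)$ for $K=\Theta(T)$. Their proof needs a prox parameter $\lambda\le 1/L$, so the leading term is at least $L\Delta/T$ however large $K$ is.

We ask how much communication a local interval of length $K$ can save. The answer involves two more quantities:

- $\mu$, a bound on the negative curvature of the average loss;
- $\delta$, a bound on the difference between local and global curvature.

Neither restricts the problem, since $\mu=L$ and $\delta=2L$ are always valid. Define $\mathcal R=r_1+r_2+r_3+r_4$, where
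$$
\begin{aligned}
r_1&=\frac{\sqrt{L\mu}\,\Delta}{KT},&
r_3&=\min\Big\{\frac{\sqrt{L\mu}\,\Delta}{T},\ \sqrt{\frac{\mu\Delta\sigma_l^2}{KT}}\Big\},\\
r_2&=\sqrt{\frac{\mu\Delta\sigma_s^2}{T}},&
r_4&=\min\Big\{\sigma_g^2,\ \frac{\delta\Delta}{T},\ \frac{\sqrt{\delta\mu}\,\Delta}{T},\ \sqrt{\frac{\mu\Delta\sigma_g^2}{T}}\Big\}.
\end{aligned}\tag{1}
$$
Here $\sigma_s^2=\sigma_l^2/(mK)$ under full participation, and $\sigma_s^2=\sigma_l^2/(SK)+\sigma_g^2/S$ when $S<m$ clients are sampled per round.

Our contributions are the following.

- We give FedScout, which reaches $\mathbb E\|\nabla F\|^2=O(\mathcal R)$ in $\tilde O(T)$ rounds, for every local interval and every participation level.
- We prove that under full participation no randomized first-order method improves on $\mathcal R$ by more than a factor $O(\log m)$.
- For long local intervals the two bounds agree up to absolute constants. Without Hessian similarity, local training can improve the order of the accelerated mini-batch rate only while $T\lesssim L\Delta/\sigma_g^2$.

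## 2 Related Work

**Local training under heterogeneity.** With full participation, SCAFFOLD (Karimireddy et al., 2020) and FedAvg-M (Cheng et al., 2024) attain $L\Delta/T+\sqrt{L\Delta\sigma_l^2/(mKT)}$ without a heterogeneity bound. Under Hessian similarity, Patel et al. (2022) obtain $(L/K+\delta)\Delta/T$ with exact gradients. For $\rho$-weakly convex losses and an averaged form of similarity, Luo et al. (2025) prove the coefficient $L/K+\sqrt{L\delta}+\rho$ for SCAFFOLD. Tovmasyan et al. (2026) obtain linear dependence on $\delta$ for a stochastic non-convex variant of SCAFFOLD and show that it is tight for that method.

**Curvature and small gradients.** On one machine, an accelerated proximal point method needs $\tilde O(\sqrt{L\mu}\Delta/\epsilon^2)$ exact gradients (Carmon et al., 2018). The corresponding statistical cost is $\tilde O(\mu\Delta\sigma_l^2/\epsilon^4)$ (Allen-Zhu, 2018). We use three tools from this literature:

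- the envelope analysis of weakly convex methods (Davis & Drusvyatskiy, 2019);
- recursive regularization (Allen-Zhu, 2018; Foster et al., 2019; Lan et al., 2023);
- the accelerated hybrid proximal extragradient scheme (Monteiro & Svaiter, 2013).

Kovalev et al. (2022) use a scheme of the last kind to exploit Hessian similarity in convex problems. The term $\sqrt{\delta\mu}\Delta/T$ adapts their idea.

**Lower bounds.** Woodworth et al. (2021) settle the homogeneous convex case up to logarithms, and $r_1+r_2+r_3$ is the analogue of their rate. Patel et al. (2022) give heterogeneous non-convex lower bounds without the parameter $\mu$. Li & Pan (2026) prove an $\Omega(\epsilon^{-4})$ oracle bound for one Lipschitz weakly convex function. Such a bound does not limit the number of rounds when $K$ is large.

Our construction uses the gates and random rotations of Carmon et al. (2020), the alternating split of Arjevani & Shamir (2015), and the smoothed progress indicator and Bernoulli oracle of Arjevani et al. (2023). Inserting convex chains between non-convex gates follows Li et al. (2021) and Zhang et al. (2021).

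To our knowledge, the term $\sigma_g\sqrt{\mu\Delta/T}$ for arbitrary smooth clients, its optimality, and the joint characterization (1) are new.

## 3 Methodology

**Notations and preliminary.** We minimize $F=\frac1m\sum_{i=1}^mF_i$ on $\mathbb R^d$ from a point $u^0$ with $F(u^0)-\inf F\le\Delta$. Each round activates $S$ clients chosen uniformly at random. Put
$$H_i=\nabla F_i-\nabla F,\qquad \kappa=L/\mu,\qquad J=1+\lceil\log_2(5\kappa)\rceil,\qquad \|X\|_*=(\mathbb E\|X\|^2)^{1/2}.$$
The symbols $C$, $O(\cdot)$ and $\lesssim$ refer to absolute constants, and $\tilde O$ also hides powers of $J$.

An *$\alpha$-model*, for $\alpha\ge\mu$, is a function $G=F+Q$ in which $Q$ is a known quadratic with Hessian $(\alpha+\mu)I$. It is $\alpha$-strongly convex and $3\kappa\alpha$-smooth.

There are two ways to estimate $\nabla F$.

- The *server estimate* at $x$ averages $K$ stochastic gradients from each active client. It costs one round, is unbiased, and has variance at most $\sigma_s^2$.
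- The *local estimate anchored at $x$* is $y\mapsto\nabla F_i(y;\xi)-\hat g$, with a fresh sample $\xi$ at each call. The correction $\hat g$ is the mean of $\lfloor K/2\rfloor$ stochastic gradients of $F_i$ at $x$, minus the server estimate at $x$.

Gradients of known quadratics are added exactly.

### 3.1 FedScout Algorithm

The server and the clients run the same two routines, each with its own gradient estimate $g$.

> **Acc**$(G,\alpha,y^0,n)$. Set $\lambda=2^{11}/(\alpha n^2)$ and $z^0=y^0$. For $t=1,\dots,n$:
> 1. Set $x^t=\frac{t-1}{t+1}y^{t-1}+\frac2{t+1}z^{t-1}$.
> 2. Obtain a *proposal* $y^t$ for the minimizer of $\psi=G+\frac1{2\lambda}\|\cdot-x^t\|^2$.
> 3. Set $z^t=z^{t-1}-\frac{\lambda t}4g(y^t)$, where $g(y^t)$ is a fresh estimate of $\nabla G(y^t)$.
>
> Return $y^n$.

> **Reg**$(G,\alpha,x_0,n)$. Set $G_0=G$ and $\alpha_j=2^j\alpha$. For $j=0,\dots,J-1$, set
> $$x_{j+1}=\mathrm{Acc}(G_j,\alpha_j,x_j,n),\qquad G_{j+1}=G_j+\tfrac{\alpha_j}2\|\cdot-x_{j+1}\|^2.$$
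> Return $x_J$.

**Proposals.** The *gradient proposal* is $y^t=x^t-\lambda g(x^t)$. In the *scout proposal*, one active client computes
$$y^t=\mathrm{Reg}\big(\psi,\tfrac1{2\lambda},x^t,\lfloor K/(4J)\rfloor\big),$$
using gradient proposals and its local estimate anchored at $x^t$. This takes at most $K$ stochastic gradients. One server iteration therefore costs at most three rounds.

For a target accuracy $\epsilon$, the server uses
$$
n(\epsilon)=\Big\lceil C_0\Big(1+\frac{J\sqrt\kappa}K+\frac{\sigma_s^2}{\epsilon^2}+\min\Big\{\sqrt\kappa,\frac{J^3\sigma_l^2}{K\epsilon^2}\Big\}+\min\Big\{\sqrt{\frac\delta\mu},\frac{J^2\sigma_g^2}{\epsilon^2}\Big\}\Big)\Big\rceil\tag{2}
$$
iterations. It takes gradient proposals if $n(\epsilon)\ge111\sqrt\kappa$, and scout proposals otherwise. Here $C_0$ is a large absolute constant, and $c_0$ below is a small one.

> **Algorithm 1: FedScout.** Set $\epsilon^2=\mathcal R$, $w=T\epsilon^2/(\mu\Delta)$ and $N=\lceil\mu\Delta/\epsilon^2\rceil$.
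> 1. For $k=0,\dots,N-1$, let $G^k=F+\mu\|\cdot-u^k\|^2$ and $u^{k+1}=\mathrm{Acc}(G^k,\mu,u^k,n)$.
>    - If $w\ge c_0$, the server runs each call with $n=n(\epsilon)$.
>    - If $w<c_0$, round $N$ up to a multiple of $B=\lfloor c_0/w\rfloor$. One client runs each batch of $B$ calls with gradient proposals and $n=\lceil111\sqrt\kappa+\sigma_l^2/\epsilon^2\rceil$. Its estimate is anchored at the first point of the batch.
> 2. Draw $k$ uniformly from $\{0,\dots,N-1\}$. The server outputs $\hat x=\mathrm{Reg}(G^k,\mu,u^k,n(\epsilon/J))$.

**Role of the scout.** As in FedSpeed, local training uses a prox-term and a correction term. The difference is in how the server uses the result. The scout chooses where the next gradient is measured, and $z^t$ moves only along unbiased estimates. Heterogeneity then enters the analysis like a variance, and it averages out over the rounds. We do not use a gradient perturbation.

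## 4 Convergence Analysis

**Assumption 4.1 (Smoothness).** Each $\nabla F_i$ is $L$-Lipschitz.

**Assumption 4.2 (Stochastic gradients).** Samples are independent across clients and calls. Each stochastic gradient is unbiased and has variance at most $\sigma_l^2$.

**Assumption 4.3 (Heterogeneity).** $\|H_i(x)\|\le\sigma_g$ for all $i$ and $x$.

These are the assumptions of Sun et al. (2023), with the third read client by client as in Yang et al. (2021). If it holds only in mean square over clients, our upper bound applies with $\sqrt m\,\sigma_g$ in place of $\sigma_g$. When $S=m$, the value $\sigma_g=\infty$ is also allowed.

**Definition 4.4.** Let $\mu\in(0,L]$ be such that $F+\frac\mu2\|\cdot\|^2$ is convex, that is, $F$ is $\mu$-weakly convex. Let $\delta\in[0,2L]$ be such that every $H_i$ is $\delta$-Lipschitz.

**Proof sketch.** A client's prox-regularized loss may be non-convex. Its gradient is nevertheless an oracle with bias $O(\sigma_g)$ for the strongly convex global subproblem. The scout can therefore reduce the true residual to $\tilde O(\sigma_g+\sigma_l/\sqrt K)$, and $n$ server iterations divide this error by $\sqrt n$.

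For the lower bound we join non-convex gates by convex chains of length $R$, in which every partial derivative is $O(\sqrt R)$. We then detach the dependence on the first undiscovered coordinate. Giving this part to alternating groups of clients costs heterogeneity $O(\sqrt R)$ and permits one discovery per round. Revealing it at random gives the noise terms.

**Theorem 4.5 (Upper bound).** *Let Assumptions 4.1–4.3 hold, let $K,T\ge1$ and $1\le S\le m$, and suppose $\mathcal R\le\mu\Delta$. FedScout uses at most $K$ stochastic gradients per active client per round. It stops after*
$$O\Big(J^3T+J^6\Big(1+\frac{T\mathcal R}{\mu\Delta}\Big)\Big)=O(J^6T)$$
*rounds, and $\mathbb E\|\nabla F(\hat x)\|^2=O(\mathcal R)$.*

The condition $\mathcal R\le\mu\Delta$ holds for all large $T$.

In a *$(K,T)$-method*, each client draws $K$ samples in each of $T$ rounds. It may evaluate the loss and gradient of each sample at two successive points, as FedSpeed does. A query may depend on shared randomness, on all replies from earlier rounds, and on the client's own replies in the current round. The output may depend on all replies.

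**Theorem 4.6 (Lower bound).** *Let $S=m\ge2$ and $\mathcal R\le\mu\Delta$. In sufficiently high dimension, every $(K,T)$-method has an instance satisfying Assumptions 4.1–4.3 and Definition 4.4, with initial gap at most $\Delta$, on which*
$$\mathbb E\|\nabla F(\hat x)\|^2\gtrsim r_1+r_2+\frac{r_3}{1+\log m}+r_4.$$

**Corollary 4.7 (No Hessian similarity).** *Let $\delta=2L$ and $\mathcal R\le\mu\Delta$. In $\tilde O(T)$ rounds FedScout attains the following errors.*

1. *If $\mu\Delta/\sigma_g^2\le T\le L\Delta/\sigma_g^2$ and $K\ge\sqrt{L\Delta/(\sigma_g^2T)}+\sigma_l^2/\sigma_g^2$, the error is $O(\sigma_g\sqrt{\mu\Delta/T})$, even for $S=1$.*
2. *If $T\ge L\Delta/\sigma_g^2$, $S=m$ and $K\ge\sigma_l^2T/(mL\Delta)$, the error is $O(\sqrt{L\mu}\Delta/T)$.*

*For $m\ge2$, no $T$-round method improves either order, however long its local interval.*

**Corollary 4.8 (Long intervals, no logarithms).** *Let $S=m\ge2$, $T\ge J^3$ and $0<r_4\le\mu\Delta/J^3$. For all sufficiently large $K$, FedScout with SGD as the scout's solver has error $O(r_4)$ after $O(T)$ rounds. Every $(K,T)$-method has worst-case error $\Omega(r_4)$.*

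**Remark 4.9 (Comparison with FedSpeed).** Take $S=m$ and the always valid choice $\mu=L$. Then $J=4$, and Theorem 4.5 gives $O(L\Delta/T)$ once $K\ge\sigma_l^2T/(mL\Delta)$, with no heterogeneity bound. This special case is the known SCAFFOLD rate. For smaller $\mu$, the same interval gains a factor $\sqrt\kappa$, up to logarithms.

We compare with the FedSpeed bound at constant $\lambda$, as in its corollary. The printed bound has no noise term of first order in $\lambda$. It cannot hold uniformly as $\lambda\to0$, since it would then fall below $r_2$.

**Remark 4.10 (Comparison with other methods).** We always have $r_1+r_4\le(L/K+\delta)\Delta/T$. For a strict separation, take $\delta=2L$, $T=\sqrt{L\mu}\Delta/\sigma_g^2$ and large $K$. Up to logarithms, the guarantees are as follows.

| Method | Bound on $\mathbb E\lVert\nabla F\rVert^2$ |
|---|---|
| FedSpeed, SCAFFOLD, FedAvg-M | $\kappa^{1/2}\sigma_g^2$ |
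| Mini-batch accelerated proximal point | $\sigma_g^2$ |
| One client training alone | $\sigma_g^2$ |
| **FedScout, and the lower bound** | $\kappa^{-1/4}\sigma_g^2$ |

## 5 Conclusion

Formula (1) describes, up to logarithms, how the local interval trades against communication under full participation. Mild negative curvature of the average loss is enough for local training to help, even when every client is strongly non-convex.

The new regime requires $\mu\ll L$, and FedScout is tuned using the problem constants. We do not claim optimality for all partial participation regimes, for heterogeneity bounded only on average, or for the smaller class in which every client is $\mu$-weakly convex. The results concern optimization only, and we report no experiments.

## Appendix A: Proofs for Analysis

### A.1 The Two Routines

A *$(b,\sigma)$-oracle* for $G$ answers a query $y$ with $\nabla G(y)+\beta+\xi$. The bias $\beta$ is determined before the sample is drawn, and $\|\beta\|_*\le b$. The noise $\xi$ has conditional mean zero and conditional second moment at most $\sigma^2$.

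A proposal $y$ at $x$ is *$\varrho$-accurate* if
$$\big\|\nabla G(y)+\tfrac1\lambda(y-x)\big\|_*\le\tfrac1{2\lambda}\|y-x\|_*+\varrho.\tag{3}$$
The objective and the starting point may be random, provided they are determined before the routine starts. All iterates have finite second moments, because the gradients are Lipschitz.

**Lemma A.1.** *Let $G$ be $\alpha$-strongly convex and $\Lambda$-smooth with minimizer $p$. Run Acc with a $(b,\sigma)$-oracle, and let $D=\|y^0-p\|_*$.*

*(i) If all proposals are $\varrho$-accurate, then*
$$\|y^n-p\|_*\le\frac D{16}+\frac C\alpha\Big(b+\frac{\varrho+\sigma}{\sqrt n}\Big).$$

*(ii) If $n\ge64\sqrt{\Lambda/\alpha}$, gradient proposals are $(b+\sigma)$-accurate. With these proposals, every query point $y$ satisfies $\|y-p\|_*\le D+\frac C\alpha(b+\sigma/\sqrt n)$.*

*Proof.* Let $a_t=\lambda t/4$ and $A_t=\lambda t(t+1)/8$. Then
$$A_tx^t=A_{t-1}y^{t-1}+a_tz^{t-1},\qquad 2a_t^2\le\lambda A_t,\qquad 256\le\alpha A_n\le512.$$
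Write $v=\nabla G(y^t)$ and $E_t=G(y^t)-G(p)$. Convexity gives
$$A_tE_t-A_{t-1}E_{t-1}\le A_t\langle v,y^t-x^t\rangle+a_t\langle v,z^{t-1}-p\rangle.$$
Squaring (3) gives $2\mathbb E\langle v,y^t-x^t\rangle\le\lambda(2\varrho^2-\|v\|_*^2)$.

Set $P_t=2A_t\mathbb EE_t+\|z^t-p\|_*^2$. Expanding the update of $z^t$,
$$
\begin{aligned}
P_t&\le P_{t-1}+\lambda A_t(2\varrho^2-\|v\|_*^2)+2a_tb\sqrt{P_{t-1}}+a_t^2(2\|v\|_*^2+2b^2+\sigma^2)\\
&\le\big(\sqrt{P_{t-1}}+2a_tb\big)^2+\lambda A_n(2\varrho^2+\sigma^2).
\end{aligned}
$$
By induction,
$$\sqrt{P_t}\le D+2A_tb+\sqrt{t\lambda A_n(2\varrho^2+\sigma^2)}\le D+\frac C\alpha\Big(b+\frac{\varrho+\sigma}{\sqrt n}\Big).\tag{4}$$
Strong convexity gives $P_n\ge256\|y^n-p\|_*^2$, which proves (i).

In (ii) we have $\lambda\Lambda\le1/2$. The residual in (3) equals $\nabla G(y^t)-g(x^t)$, and its norm is at most $\Lambda\|y^t-x^t\|_*+b+\sigma$. This proves accuracy.

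An exact gradient step is nonexpansive, so $\|y^t-p\|_*\le\|x^t-p\|_*+\lambda(b+\sigma)$. Also, $x^t$ is a convex combination of $y^{t-1}$ and $z^{t-1}$. Hence every query is within $\max_t\sqrt{P_t}+n\lambda(b+\sigma)$ of $p$. Now apply (4) and $n\lambda=2^{11}/(\alpha n)$. ∎

**Lemma A.2.** *Let $G$ be $\alpha$-strongly convex and $\Lambda$-smooth, with $\Lambda\le5\kappa\alpha$. In Reg, let $p_j$ minimize $G_j$, and suppose that for all $j$*
$$d_j:=\|x_{j+1}-p_j\|_*\le\tfrac1{16}\|x_j-p_j\|_*+e/\alpha_j.$$
*Then*
$$\|\nabla G(x_J)\|_*\le\tfrac\alpha7\|x_0-p_0\|_*+3Je\qquad\text{and}\qquad\|\nabla G(x_J)\|_*\le\tfrac\alpha6\|x_J-x_0\|_*+4Je.$$

*Proof.* The point $p_{j+1}$ is the image of $x_{j+1}$ under a proximal map of $G_j$, and this map fixes $p_j$. Firm nonexpansiveness gives
$$\|p_{j+1}-p_j\|_*\le d_j,\qquad\|x_{j+1}-p_{j+1}\|_*\le d_j.$$
Thus $\alpha_jd_j\le\alpha_{j-1}d_{j-1}/8+e$ for $j\ge1$. Summing,
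$$\sum_{j<J}\alpha_jd_j\le\tfrac\alpha{14}\|x_0-p_0\|_*+\tfrac87Je.$$
Optimality of $p_{J-1}$ gives $\nabla G(p_{J-1})=\sum_{j\le J-2}\alpha_j(x_{j+1}-p_{J-1})$. Moreover, $\|x_{j+1}-p_{J-1}\|_*\le\sum_{k=j}^{J-2}d_k$. Since $\Lambda\le\alpha_{J-1}$,
$$\|\nabla G(x_J)\|_*\le2\sum_{k\le J-2}\alpha_kd_k+\Lambda d_{J-1}\le2\sum_{j<J}\alpha_jd_j.$$
This proves the first bound. The second follows by inserting $\alpha\|x_0-p_0\|\le\alpha\|x_J-x_0\|+\|\nabla G(x_J)\|$ and rearranging. ∎

Each $G_j$ is $\alpha_j$-strongly convex with condition number at most $\Lambda/\alpha$. If $G$ is an $\alpha$-model, then $G_j$ is an $\alpha_j$-model.

### A.2 Accuracy of the Scout

The local estimate anchored at $x$ has bias
$$H_i(y)-H_i(x)+\zeta,\qquad\text{where }\ \zeta=H_i(x)-\hat g,\quad\|\zeta\|_*\le\sigma_s+2\sigma_l/\sqrt K.\tag{5}$$

**Lemma A.3.** *Suppose the server runs Acc on an $\alpha$-model with $n\ge64$ and $K\ge C_1J(1+\sqrt\kappa/n)$, for a large absolute constant $C_1$. Then scout proposals are $\varrho$-accurate, with*
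$$\varrho\lesssim\sigma_s+J^{3/2}\sigma_l/\sqrt K+J\sigma_g\,\mathbf 1\{\lambda\delta>1/4\}.$$

*Proof.* Write $x=x^t$, $\alpha'=1/(2\lambda)$ and $\Lambda'=3\kappa\alpha+1/\lambda$. Then
$$\Lambda'/\alpha'=2+6\cdot2^{11}\kappa/n^2\le5\kappa,\qquad\lfloor K/(4J)\rfloor\ge K/(8J)\ge64\sqrt{\Lambda'/\alpha'}.$$
Let $\phi$ be any $\alpha'$-strongly convex and $\Lambda'$-smooth function for which the scout's estimate is a $(b,\sigma_l)$-oracle. Lemmas A.1 and A.2 give
$$\|\nabla\phi(y^t)\|_*\le\tfrac1{12\lambda}\|y^t-x\|_*+CJb+CJ^{3/2}\sigma_l/\sqrt K.\tag{6}$$

If $\lambda\delta>1/4$, take $\phi=\psi$. By (5) and $\sigma_s\le\sigma_g+\sigma_l/\sqrt K$, we have $b\lesssim\sigma_g+\sigma_l/\sqrt K$. The residual in (3) is $\nabla\psi(y^t)$, so the claim follows.

If $\lambda\delta\le1/4$, take $\phi=\psi+F_i-F-\langle\hat g,\cdot\rangle$. It is strongly convex with modulus at least $1/\lambda-\delta\ge\alpha'$, and it is $\Lambda'$-smooth by Assumption 4.1. For this function $b=0$. By (5),
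$$\|\nabla\psi(y^t)-\nabla\phi(y^t)\|_*\le\delta\|y^t-x\|_*+\|\zeta\|_*.$$
Adding (6) proves (3), because $\frac1{12}+\frac14<\frac12$. ∎

**Lemma A.4.** *For every $\epsilon>0$, the server's run of Acc on an $\alpha$-model with $n=n(\epsilon)$ satisfies $\|y^n-p\|_*\le\frac1{16}\|y^0-p\|_*+C\epsilon/\alpha$.*

*Proof.* The server has a $(0,\sigma_s)$-oracle, and $\sigma_s\le\epsilon\sqrt n$. If $n\ge111\sqrt\kappa$, then $n\ge64\sqrt{3\kappa}$ and Lemma A.1 applies with gradient proposals.

Otherwise (2) gives $K\ge C_0J\sqrt\kappa/n\ge C_0J/111$, so Lemma A.3 applies when $C_0$ is large. The first minimum in (2) cannot equal $\sqrt\kappa$, so $n\ge J^3\sigma_l^2/(K\epsilon^2)$. The second minimum gives either $\lambda\delta\le2^{11}/C_0^2\le1/4$ or $n\ge J^2\sigma_g^2/\epsilon^2$. In both cases $\varrho\lesssim\epsilon\sqrt n$, and Lemma A.1(i) finishes the proof. ∎

### A.3 Proof of Theorem 4.5

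The inequalities $r_j\le\epsilon^2$ give
$$\frac{\sqrt\kappa}K\le w,\qquad\frac{\sigma_s^2}{\epsilon^2}\le w,\qquad\min\Big\{\sqrt\kappa,\frac{\sigma_l^2}{K\epsilon^2}\Big\}\le w,\tag{7}$$
$$\sigma_g\le\epsilon\quad\text{or}\quad\min\Big\{\frac\delta\mu,\sqrt{\frac\delta\mu},\frac{\sigma_g^2}{\epsilon^2}\Big\}\le w.\tag{8}$$
In particular $\min\{\sqrt{\delta/\mu},\sigma_g^2/\epsilon^2\}\le1+w$, and therefore $n(\epsilon)\lesssim J^3(1+w)$.

Let $p^k$ minimize $G^k$, and put $D_k=\|u^k-p^k\|_*$. We first show that
$$\sum_{k<N}\|u^{k+1}-p^k\|_*^2\le\frac12\sum_{k<N}D_k^2+\frac{CN\epsilon^2}{\mu^2}.\tag{9}$$

**Case $w\ge c_0$.** Lemma A.4 gives (9). Step 1 takes at most $3Nn(\epsilon)\lesssim J^3T$ rounds.

**Case $w<c_0$.** Now (7) gives $\sigma_l^2/\epsilon^2\le wK$ and $\|\zeta\|_*\le3\epsilon$. Each call has $n\le113wK$. For small $c_0$, a batch thus uses $2nB\le K/2$ gradients besides the correction. It takes two rounds, so Step 1 takes $O(T)$ rounds.

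Fix a batch. Let $b$ be the largest $\|\cdot\|_*$-norm of a bias in it, and let $\bar D$ be the root mean square of its values $D_k$. If $\sigma_g\le\epsilon$, then $b\le5\epsilon$ by (5).

Otherwise (8) gives $\delta\le w\mu$, so $\delta B\le c_0\mu$. By Lemma A.1(ii), every query of call $k$, including $u^{k+1}$, is within $2D_k+C(b+\epsilon)/\mu$ of $u^k$. Sum these distances over the batch and apply (5):
$$b\le3\epsilon+2c_0\mu\bar D+Cc_0(b+\epsilon).$$
For small $c_0$, both alternatives yield $b\le7\epsilon+4c_0\mu\bar D$. Lemma A.1 then gives
$$\|u^{k+1}-p^k\|_*\le D_k/16+Cc_0\bar D+C\epsilon/\mu,$$
with $C$ independent of $c_0$. Squaring and summing proves (9) for small $c_0$.

**Descent.** Let $M(u)=\min_x\{F(x)+\mu\|x-u\|^2\}$, so that $\inf F\le M\le F$. Testing with $x=p^k$ gives
$$M(u^{k+1})\le M(u^k)+\mu\|u^{k+1}-p^k\|^2-\mu\|u^k-p^k\|^2.$$
Summing and using (9),
$$\frac{\mu^2}N\sum_{k<N}D_k^2\le\frac{2\mu\Delta}N+C\epsilon^2\lesssim\epsilon^2.$$

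**Output.** For the random index $k$ we therefore have $\mu\|u^k-p^k\|_*\lesssim\epsilon$. Lemmas A.4 and A.2, with $e=C\epsilon/J$, give $\|\nabla G^k(\hat x)\|_*\lesssim\epsilon$. By strong convexity,
$$\|\nabla F(\hat x)\|\le\|\nabla G^k(\hat x)\|+2\mu\|\hat x-u^k\|\le3\|\nabla G^k(\hat x)\|+2\mu\|u^k-p^k\|.$$
Hence $\mathbb E\|\nabla F(\hat x)\|^2\lesssim\epsilon^2$. Step 2 takes at most $3Jn(\epsilon/J)\lesssim J^6(1+w)$ rounds, and $w\le T$. ∎

### A.4 The Hard Instance

The notation in this subsection and the next is independent of the algorithm's. Fix smooth nondecreasing functions $\Psi$ and $\Phi$ such that:

- $\Psi=0$ on $(-\infty,\frac14]$ and $\Psi=1$ on $[\frac12,\infty)$;
- $\Phi=0$ on $(-\infty,-2]$, $\Phi'=1$ on $[-1,1]$, and $\Phi$ is constant on $[2,\infty)$.

Define a gate and a convex edge function by
$$\varphi(v,u)=\Psi(-v)\Phi(-u)-\Psi(v)\Phi(u),\qquad W(t)=\int_0^{|t|}\Psi(s)\,ds.$$
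Both partial derivatives of $\varphi$ are nonpositive. Also, $\partial_u\varphi=-1$ when $|v|\ge\frac12$ and $|u|\le1$.

Take integers $N,R\ge1$. Set $q_0=q_R=1$ and $q_a=R^{-1/2}$ for $0<a<R$, so that $\|q\|^2\le3$. On the $n=N(R+1)$ coordinates $y_{j,a}$, with $1\le j\le N$ and $0\le a\le R$, define
$$h(y)=\sum_{j=1}^N\Big[\varphi(y_{j-1,R},y_{j,0})+\frac1R\sum_{a=1}^RW\Big(R\Big(\frac{y_{j,a}}{q_a}-\frac{y_{j,a-1}}{q_{a-1}}\Big)\Big)\Big],\qquad y_{0,R}:=1.$$

**Lemma A.5.** *The function $h$ is $C$-weakly convex and $CR^2$-smooth. It satisfies $|h(0)|\le C$, $h\ge-CN$ and $\langle\nabla h(y),y\rangle\ge-CN$. If $\|\nabla h(y)\|\le\frac14$, then $|y_{N,R}|\ge\frac12$.*

*Proof.* The gates act on disjoint pairs of coordinates and are bounded, together with their first two derivatives. Each partial derivative of a gate vanishes when its own variable exceeds $2$ in absolute value. The edge terms are convex and nonnegative, vanish at $0$, and have Hessians of norm $O(R^2)$. Each coordinate occurs in at most two terms. These facts prove all but the last claim.

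For the last claim, fix a block $j$. Let $s_a$ be the value of $W'$ on edge $a$, with $s_0=s_{R+1}=0$. Let $\pi_a$ be the derivative of the gates with respect to $y_{j,a}$. Then $\pi_0,\pi_R\le0$, the other $\pi_a$ vanish, and
$$q_a\,\partial_{j,a}h=\pi_a+s_a-s_{a+1}.$$
By Cauchy–Schwarz, any partial sum of the left sides is at most $\sqrt3/4$ in absolute value. Summing over all $a$ gives $|\pi_0|\le|\pi_0+\pi_R|\le\sqrt3/4$. Summing over $a<k$, for $1\le k\le R$, then gives $|s_k|\le\sqrt3/2<1$.

So every argument of $W$ lies in $(-\frac12,\frac12)$, and $|y_{j,R}-y_{j,0}|<\frac12$. If $|y_{j-1,R}|\ge\frac12$, then $|\pi_0|<1$ forces $|y_{j,0}|>1$, and hence $|y_{j,R}|>\frac12$. Induction on $j$ completes the proof. ∎

Number the coordinates lexicographically as $y_1,\dots,y_n$, put $y_0=1$, and write $h=\sum_{k=1}^n\ell_k(y_{k-1},y_k)$. Let $\tau=R^{-3/2}/8$. Each link $\ell_k$ has gradient $O(\sqrt R)$ and Hessian $O(R^2)$, and it vanishes on $[-\tau,\tau]^2$. For $c\in\mathbb R^n$, define
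$$\chi_k(y)=1-\Psi\Big(\sum_{l\ge k}\Psi\Big(\frac{|y_l|}{2\tau}\Big)^2\Big),\qquad e_k(y)=\chi_k(y)\big[\ell_k(y_{k-1},y_k)-\ell_k(y_{k-1},0)\big],$$
$$h_c=h+\sum_{k=1}^n(c_k-1)e_k.$$

**Lemma A.6.** *(i) The value, gradient and Hessian of $h_c-h$ are bounded by $C\|c-\mathbf 1\|_\infty$ times $1$, $\sqrt R$ and $R^2$, respectively.*

*(ii) Let $0\le k<n$. On the set where $|y_l|<\tau/2$ for all $l>k$, the function $h_c$ depends only on $y_1,\dots,y_{k+1}$. If $c_{k+1}=0$, it depends there only on $y_1,\dots,y_k$.*

*Proof.* The smooth function $e_k$ vanishes outside
$$O_k=\{|y_{k-1}|>\tau,\ |y_l|<\tau\text{ for all }l\ge k\}.$$
So do its derivatives, because the complement of $O_k$ is the closure of its interior. The sets $O_k$ are disjoint, so it suffices to bound a single $e_k$.

The derivatives of $\chi_k$ vanish unless the inner sum is at most $\frac12$. In that region the sum has gradient $O(1/\tau)$ and a diagonal Hessian of norm $O(1/\tau^2)$. Hence $\|\nabla\chi_k\|\lesssim1/\tau$ and $\|\nabla^2\chi_k\|\lesssim1/\tau^2$. On $O_k$, the bracket in $e_k$ has value $O(\sqrt R\tau)$, gradient $O(\sqrt R)$ and Hessian $O(R^2)$. The product rule and $\sqrt R/\tau=8R^2$ give (i).

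On the set in (ii), we have $\ell_l=e_l=0$ for $l>k+1$. The terms with $l\le k$ do not depend on $y_{k+1},\dots,y_n$. Since $\chi_{k+1}=1$, the remaining term is
$$c_{k+1}\ell_{k+1}(y_k,y_{k+1})+(1-c_{k+1})\ell_{k+1}(y_k,0).$$
This proves (ii). ∎

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $U_1,\dots,U_n$. Define
$$f_c(x)=\Big(1-\Psi\Big(\frac{\|x\|}{4D}\Big)\Big)h_c(U^\top x)+\frac12\Big(\|x\|-\frac D2\Big)_+^2,\qquad f=f_{\mathbf 1}.$$
The cutoff equals $1$ for $\|x\|\le D$ and $0$ for $\|x\|\ge2D$. Note that $f_c$ is affine in $c$.

**Lemma A.7.** *There are an absolute constant $C_2\ge1$ and a radius $D=D(N,R)$ for which the following hold.*

1. *$f$ is $C_2$-weakly convex, and $f(0)-\inf f\le C_2N$.*
2. *$\|\nabla f_c-\nabla f\|^2\le C_2R\|c-\mathbf 1\|_\infty^2$ everywhere.*
3. *For $c\in[0,3]^n$, both $f_c$ and $f_c-f$ are $C_2R^2$-smooth.*
4. *If $\|\nabla f(x)\|\le\frac1{12}$, then $\|x\|<D$ and $|\langle U_n,x\rangle|\ge\frac12$.*

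*Proof.* The function $h$ is $\Lambda$-Lipschitz with $\Lambda=C\sqrt{nR}$. Take $D$ to be a large multiple of $N+\Lambda$. The cutoff has gradient $O(1/D)$ and Hessian $O(1/D^2)$, and $|h|\lesssim\Lambda D$ on its support. So differentiating the cutoff adds only $O(1)$ to the Hessian of $f$. The radial term is convex, nonnegative and $1$-smooth. Claims 1–3 now follow from Lemmas A.5 and A.6.

For $\|x\|\ge D$, the radial term has gradient norm at least $D/2$, while the other term has gradient $O(\Lambda)$. Thus $\|\nabla f(x)\|\le\frac1{12}$ implies $\|x\|<D$, where the cutoff is $1$. If $\|x\|>D/2$, the inner product of $\nabla f(x)$ with $x/\|x\|$ gives
$$\|x\|-D/2\le\tfrac1{12}+2CN/D\le\tfrac16.$$
In either case $\|\nabla h(U^\top x)\|\le\frac1{12}+\frac16=\frac14$, and Lemma A.5 gives claim 4. ∎

Suppose each query is answered from some $f_c$, where the vectors $c$ are drawn in advance, independently of $U$. Give each client a counter that starts at $0$. A query raises the counter from $k<n$ to $k+1$ if $c_{k+1}\ne0$, and leaves it unchanged otherwise. After each round, all counters are set to their maximum. Let $I$ be the final value. We may assume that all $2mKT$ queries are made.

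**Lemma A.8.** *If $\mathbb EI\le n/4$ and $d$ is large enough, then every $(K,T)$-method has a matrix $U$ for which $\mathbb E\|\nabla f(\hat x)\|^2\ge1/288$.*

*Proof.* Draw $U$ uniformly. Condition on the method's randomness and on all the vectors $c$, which fixes the counters.

Consider a simulated run in which each query is answered after replacing $h_c(y)$ by $h_c(y_1,\dots,y_{k'},0,\dots,0)$, where $k'$ is the counter after that query. By induction, a simulated query $x$ made with counter $k$ is a function of $U_1,\dots,U_k$. The same holds for the output, with $k=I$.

Given these columns, $U_l$ is uniform on the unit sphere of their orthogonal complement for each $l>k$. If $\|x\|\le2D$, Chebyshev's inequality gives
$$\Pr\big(|\langle U_l,x\rangle|\ge\tau/2\big)\le\frac{16D^2}{\tau^2(d-n)}.$$
There are at most $(2mKT+1)n$ such events. For large $d$, with probability at least $3/4$ none of them occurs.

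In that case the true and simulated runs coincide, by induction over the queries. Indeed, Lemma A.6(ii) applies when $\|x\|\le2D$, and otherwise the reply does not involve $h_c$.

By Markov's inequality, $I<n$ with probability at least $3/4$. When both events hold, either $\|\hat x\|>2D$ or $|\langle U_n,\hat x\rangle|<\tau/2$. Lemma A.7 then gives $\|\nabla f(\hat x)\|>1/12$. This happens with probability at least $1/2$, so the claim holds on average over $U$, and hence for some $U$. ∎

### A.5 Proof of Theorem 4.6

It suffices to treat each positive $r\in\{r_1,r_2,r_3,r_4\}$ separately. For each we choose $R\ge1$, $A\ge16$ and $\nu\le\mu$ with $r\le2\nu\Delta$. Start from $u^0=0$ and set
$$N=\Big\lceil\frac{A\nu\Delta}r\Big\rceil\le\frac{2A\nu\Delta}r,\qquad\gamma^2=\frac r{2AC_2^2},\qquad F^{(c)}(x)=\frac{C_2\gamma^2}\nu f_c\Big(\frac{\nu x}{C_2\gamma}\Big).$$
By Lemma A.7, $F=F^{(\mathbf 1)}$ is $\nu$-weakly convex with initial gap at most $\Delta$. For $c\in[0,3]^n$, both $F^{(c)}$ and $F^{(c)}-F$ are $\nu R^2$-smooth. For every $c$,
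$$\|\nabla F^{(c)}-\nabla F\|^2\le\tfrac14Rr\|c-\mathbf 1\|_\infty^2.\tag{10}$$
Lemma A.8 gives the lower bound $\gamma^2/288\gtrsim r/A$ as soon as
$$\mathbb EI\le\frac A4\cdot\frac{R\nu\Delta}r.\tag{11}$$

**The term $r_4$.** Take $A=16$, $\nu=\min\{\mu,\delta/2\}$ and
$$R=\Big\lfloor\min\Big\{\sqrt{\delta/(2\nu)},\ \sigma_g^2/r\Big\}\Big\rfloor.$$
Since $r\le\min\{\sigma_g^2,\delta\Delta,\mu\Delta\}$, we have $R\ge1$ and $r\le2\nu\Delta$.

Client $i$ has exact access to $F_i=F^{(c)}$, where $c_k=0$ if $k\equiv i\pmod2$ and $c_k=m/m_k$ otherwise. Here $m_k\ge m/3$ is the number of clients whose parity differs from that of $k$. These vectors lie in $[0,3]^n$ and average to $\mathbf 1$. The smoothness and similarity bounds hold because $\nu R^2\le\delta/2\le L$. Assumption 4.3 follows from (10).

No client has two consecutive nonzero coefficients, so $I\le T$. If $\nu=\delta/2$, then $T\le\delta\Delta/r=2\nu\Delta/r$. If $\nu=\mu$, then
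$$T\le\frac{\mu\Delta}r\min\Big\{\sqrt{\frac\delta\mu},\frac{\sigma_g^2}r\Big\}\le\frac{3R\mu\Delta}r.$$
Thus (11) holds.

**The terms $r_1,r_2,r_3$.** Take $\nu=\mu$, $R=\lfloor\sqrt\kappa\rfloor$ and $F_i=F$ for all $i$. Let $p=\min\{1,Rr/\sigma_l^2\}$, with $p=1$ if $\sigma_l=0$. A sample is the function $F^{(c)}$ with $c=(Z/p)\mathbf 1$ and $Z\sim\mathrm{Bernoulli}(p)$. Its gradient is unbiased. By (10), its variance is at most $Rr(1-p)/(4p)\le\sigma_l^2$.

In one round the counters grow by at most $2\max_iX_i$, where $X_i\sim\mathrm{Binomial}(K,p)$. We have
$$\mathbb E\max_iX_i\le\min\{K,\ mKp,\ \log m+2Kp\},$$
where the last bound follows from $\mathbb E\max_iX_i\le\log\sum_i\mathbb Ee^{X_i}$. Using $\sqrt\kappa\le2R$ and $p\le Rr/\sigma_l^2$, we obtain:

- for $r=r_1$: $\ \mathbb EI\le2KT\le4R\mu\Delta/r$;
- for $r=r_2$: $\ \mathbb EI\le2mKTp\le2R\mu\Delta/r$;
- for $r=r_3$: $\ \mathbb EI\le2T\log m+4KTp\le4(1+\log m)R\mu\Delta/r$.

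So (11) holds with $A=16$ in the first two cases, and with $A=16(1+\log m)$ in the third. ∎

### A.6 Proofs of the Corollaries

**Corollary 4.7.** In each range of $T$, the stated error is $r_4$ up to a constant. Substituting the condition on $K$ into (1) gives $r_1+r_2+r_3\lesssim r_4$. In case 1 this uses $\sigma_s^2\le2\sigma_g^2$. Now apply Theorems 4.5 and 4.6, noting that $r_4$ does not depend on $K$. ∎

**Corollary 4.8.** For large $K$ we have $r_4\le\epsilon^2\le2r_4\le\mu\Delta$, so Theorem 4.6 gives the lower bound.

For the upper bound, let the scout run $K'=\lfloor K/2\rfloor$ steps of SGD from $x$ with step size $\eta=1/(\Lambda'\sqrt{K'})$. It returns a point $y$ drawn uniformly from its query points $y_0,\dots,y_{K'-1}$. For either choice of $\phi$ in Lemma A.3, smoothness gives
$$\mathbb E\phi(y_{k+1})\le\mathbb E\phi(y_k)-\tfrac\eta2\|\nabla\phi(y_k)\|_*^2+\tfrac\eta2b^2+\tfrac{\Lambda'\eta^2}2\sigma_l^2.$$
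Let $p$ minimize $\phi$. Summing over $k$ yields
$$\|\nabla\phi(y)\|_*^2\le b^2+\frac{\Lambda'^2\|x-p\|_*^2+\sigma_l^2}{\sqrt{K'}}.$$
Since $\Lambda'\le5\kappa\alpha'$, for large $K$ this gives $\|\nabla\phi(y)\|_*\le\frac{\alpha'}7\|x-p\|_*+b+\epsilon/J$. Rearranging as in Lemma A.2 gives (6) with its last two terms replaced by $C(b+\epsilon/J)$. The proof of Lemma A.3 then yields, for large $K$,
$$\varrho\lesssim\epsilon/J+\sigma_g\mathbf 1\{\lambda\delta>1/4\}.$$
For $\epsilon'\in\{\epsilon,\epsilon/J\}$, Lemma A.4 therefore holds with
$$n(\epsilon')=\Big\lceil C_0\Big(1+\min\big\{\sqrt{\delta/\mu},\ \sigma_g^2/\epsilon'^2\big\}\Big)\Big\rceil.$$
In Section A.3, Step 1 now takes $O(T)$ rounds and Step 2 takes $O(J^3(1+w))$ rounds. The latter is $O(T)$, because $T\ge J^3$ and $w\le2T/J^3$. ∎
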